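# The Universal Metrics Game with Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbe and Pulikkoonattu showed that two fixed additive metrics achieve the uniform-input mutual information of every channel with binary input and output. Their codes have constant composition, whereas the practical case for additive metrics rests on linear codes. We ask what these metrics achieve when the code must be linear, with all codewords equally likely and with average error probability as the criterion. We find the exact capacity on three quarters of the square of crossover probabilities $(p_0,p_1)$. On a region containing all channels with $p_0,p_1\le 1/4$, it equals the capacity of the binary symmetric channel with crossover probability $(p_0+p_1)/2$. It is zero when $1/2$ lies between $p_0$ and $p_1$. On every asymmetric channel of positive capacity, it is strictly below the uniform-input mutual information. Moreover, for every finite family of real-valued metrics, there is a binary channel on which linear codes and their cosets cannot achieve that mutual information. The main converse treats a linear code as its own interferer.

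## I. Introduction

Consider communication over an unknown memoryless channel with binary input and output, called a binary memoryless channel (BMC). One would like the code to be linear, the decoder to be built from a few additive metrics, and the rate to be the mutual information $I(U,W)$ of the channel $W$ under the uniform input $U$. This paper shows that these three requirements are incompatible, and computes the loss for the basic two-metric decoder on most channels.

### A. Universality

A generalized linear decoder [2] evaluates finitely many additive metrics on each codeword and returns the codeword with the highest score. In the game of Abbe and Pulikkoonattu [1], the designer fixes the metrics, nature then picks the channel, and the payoff is the fraction of $I(U,W)$ that is achieved. They proved that the payoff over BMCs is 1 with just two metrics: the log-likelihoods of a binary symmetric channel (BSC) and of its reverse.

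### B. Linearity

Additive metrics are useful because linear codes can exploit them, as in the Viterbi algorithm. The theorem of [1], however, uses random codes of constant composition. Both [1] and [2] leave open whether structured codes perform as well.

There are reasons to expect that they do. Linear codes achieve the capacity of the BSC [3], and their cosets achieve $I(U,W)$ on any BMC under maximum likelihood decoding [4, Sec. 6.2]. Also, most words of a good linear code are nearly balanced. But the decoder examines the unbalanced words too, and there can be exponentially many of them.

### C. Linear codes with linear universal decoders

Let $p_0,p_1$ be the probabilities that the inputs $0,1$ are flipped, and put

$$\lambda=1-p_0-p_1,\qquad \tau=p_1-p_0 .$$

Let $\phi(\lambda)$ be the capacity of the BSC with crossover probability $(p_0+p_1)/2$. For $\lambda\neq0$, we prove that the capacity $C_{\rm lin}$ of linear codes under the two metrics of [1] satisfies

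$$
\begin{array}{ll}
C_{\rm lin}=\phi(\lambda) & \text{if } |\tau|\le|\lambda|/3,\\[2pt]
\phi(\lambda)\le C_{\rm lin}<I(U,W) & \text{if } |\lambda|/3<|\tau|<|\lambda|,\\[2pt]
C_{\rm lin}=0 & \text{if } |\tau|\ge|\lambda| .
\end{array}
$$

The first line also holds for cosets of linear codes under syndrome decoding with the best choice of coset leaders. For example, the Z-channel with crossover probability $1/4$ has $I(U,W)\approx0.549$ bits, while these codes and decoders achieve about $0.456$ bits and no more. We then show that no finite family of metrics gives payoff 1 with linear or coset codes.

The lower bound $\phi(\lambda)$ is the familiar generalized mutual information (see [5]). Our contribution is the converses, which hold for every linear code. The closest earlier converses that we know concern random ensembles [5], [6]. In particular, Merhav and Böcherer [6] study a random coset code used through a constant-composition subcode, and show that it achieves the mutual information only if the metric is equivalent to the posterior. Such results leave room for specially designed codes, and we shall see that designed linear codes do beat $\phi(\lambda)$ on some channels. Converses for unrestricted codes, such as [7], cannot detect the loss, because nonlinear codes achieve $I(U,W)$. The capacities of linear and coset codes under coset-leader decoding were introduced and bounded by Ahlswede and Gemma [8].

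Our main observation is that, for these decoders, the asymmetry of the channel acts as interference from a second user of the same code. We then adapt the genie method developed for weak Gaussian interference in [9]–[11] and applied to discrete channels in [12].

Section II fixes notation and collects known tools. Section III states the problem, and Section IV contains the results.

## II. Known results for BMCs

Logarithms are natural. We write the bits $0,1$ as $+1,-1$ and multiply vectors coordinatewise. A BMC is then

$$W(y|x)=\tfrac12\bigl(1+y(\lambda x+\tau)\bigr),\qquad |\lambda|+|\tau|\le1 .$$

We assume $\lambda\neq0$ throughout, since otherwise the channel is pure noise. The BSC with parameters $(\nu,0)$ is denoted by $\mathsf B_\nu$. Its capacity is

$$\phi(\nu)=\tfrac{1+\nu}2\ln(1+\nu)+\tfrac{1-\nu}2\ln(1-\nu)=\sum_{j\ge1}\frac{\nu^{2j}}{2j(2j-1)} .$$

With $\Gamma=\frac12[\phi(\lambda+\tau)+\phi(\lambda-\tau)]$, we have $I(U,W)=\Gamma-\phi(\tau)$. Comparing the series term by term gives

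$$I(U,W)>\phi(\lambda)\quad\text{whenever }\tau\ne0. \tag{1}$$

A *linear code* is a subgroup $\mathcal L$ of $\{\pm1\}^n$. Its zero word is $\mathbf 1$. A *coset code* is a set $\mathcal C=a\mathcal L$ with $a\in\{\pm1\}^n$. The transmitted word $X$ is uniform on the code, and $Y$ is the received word. Each coordinate of $X$ is constant or uniform. If $n'$ coordinates are uniform, then

$$I(X;Y)\le n'I(U,W). \tag{2}$$

A rate $R$ is *achievable* if there are codes with $n\to\infty$, with $\liminf\frac1n\ln|\mathcal C|\ge R$, and with vanishing average error probability.

**Definition 1** (generalized linear decoder [2]). Let $\mathcal D$ be a finite family of metrics $d:\{\pm1\}^2\to\mathbb R$. The decoder induced by $\mathcal D$ returns the codeword $x$ that maximizes $\max_{d\in\mathcal D}\sum_i d(x_i,y_i)$. Ties count as errors.

Breaking ties uniformly at random changes the error probability by at most a factor of two, so it gives the same achievable rates.

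Let $\mathcal H=\{\ln\mathsf B_\nu,\ln\mathsf B_{-\nu}\}$ with $0<\nu<1$. For every such $\nu$, the induced decoder maximizes $|\langle x,y\rangle|$.

**Theorem 1** (Abbe and Pulikkoonattu [1]). *On every BMC $W$, codes of uniform composition achieve $I(U,W)$ under $\mathcal H$.*

We need three standard tools, and include their short proofs. For a binary-input channel $T$ with finite output alphabet, let $PT$ denote the output law under the input law $P$. If $O$ is the output of $T$ on the random codeword $X$, put

$$\Delta(T)=D\bigl(P_O\,\big\|\,(UT)^n\bigr).$$

When all coordinates of $X$ are uniform,

$$\Delta(T)=nH(O_1)-H(O)=nI(U,T)-I(X;O). \tag{3}$$

**Definition 2.** Write $T_1\preceq T_2$ if $D(PT_1\|UT_1)\le D(PT_2\|UT_2)$ for every law $P$ on $\{\pm1\}$.

This is the less noisy comparison at the uniform input (cf. [13]). By data processing, it holds when $T_1$ is a degraded version of $T_2$. If $P$ has mean $t$, then $D(P\mathsf B_\nu\|U)=\phi(t\nu)$.

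**Lemma 1.** *If $T_1\preceq T_2$, then $\Delta(T_1)\le\Delta(T_2)$.*

*Proof.* Replace $T_1$ by $T_2$ one coordinate at a time. Let $O_{\sim i}$ denote the outputs other than the $i$th. By the chain rule, the only part of the divergence that depends on the channel $T$ at coordinate $i$ is $\mathbb E\,D(P_{X_i|O_{\sim i}}T\|UT)$. The replacement does not decrease it. ∎

The next fact is commonly used to study the output statistics of good codes [14], [15].

**Lemma 2.** *Suppose that $D(P_n\|Q^n)=o(n)$. Then events of exponentially small $Q^n$-probability have vanishing $P_n$-probability. If the functions $f_n$ are uniformly bounded and change by $O(1/n)$ when one coordinate changes, then $f_n-\mathbb E_{Q^n}f_n\to0$ under $P_n$, in probability and in mean.*

*Proof.* Data processing gives $P_n(A)\ln(1/Q^n(A))\le D(P_n\|Q^n)+\ln2$, which is the first claim. By McDiarmid's inequality [16], the event $|f_n-\mathbb E_{Q^n}f_n|>\delta$ has exponentially small $Q^n$-probability for each $\delta>0$. The second claim follows. ∎

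The last tool is the generalized mutual information bound [5], applied to an inner code.

**Lemma 3.** *Let $\lambda>0$, and let $\mathcal A$ be a coset code of length $k$ with no constant coordinate. Let $\xi,\xi'$ be independent and uniform on $\mathcal A$, and let $\eta$ be the output of $W$ on $\xi$. For $s\ge0$, put*

$$R_\pm(s)=s\lambda-\tfrac1k\,\mathbb E\ln\mathbb E\bigl[e^{\pm s\langle\xi',\eta\rangle}\,\big|\,\eta\bigr].$$

*Then coset codes achieve every rate $0<R<\min\{R_+(s),R_-(s)\}$ under $\mathcal H$. So do linear codes, if $\mathcal A$ is linear and $|\tau|<\lambda$.*

*Proof.* Encode by a uniformly random affine map into $\mathcal A^{n/k}$, so that codewords are uniform and pairwise independent. Fix $\delta>0$. By the law of large numbers and Chernoff's bound, both of the following hold with probability tending to one:

- $\langle X,Y\rangle\ge n(\lambda-\delta)$.
- Given $(X,Y)$, each other codeword $x'$ satisfies $\pm\langle x',Y\rangle\ge n(\lambda-\delta)$ with probability at most $e^{-n(R_\pm(s)-(1+s)\delta)}$.

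For small $\delta$, the union bound gives vanishing error probability.

For a random linear map, the same argument covers the nonzero messages. The zero word is sent with vanishing probability. As a competitor it loses, because $|\langle\mathbf 1,Y\rangle|/n\to|\tau|<\lambda$. In both cases a noninjective map always produces ties, so the good maps are injective. ∎

For $\mathcal A=\{\pm1\}$, we have $R_\pm(s)=s\lambda-\ln\cosh s$, whose supremum is $\phi(\lambda)$.

## III. Problem statement

### A. The β game with linear codes

Let $C_{\rm lin}(W,\mathcal D)$ and $C_{\rm cos}(W,\mathcal D)$ be the suprema of the rates achievable under $\mathcal D$ by linear codes and by coset codes. In analogy with [1], define

$$\beta_{\rm lin}(\mathcal D)=\inf_W\frac{C_{\rm lin}(W,\mathcal D)}{I(U,W)},\qquad
\beta_{\rm cos}(\mathcal D)=\inf_W\frac{C_{\rm cos}(W,\mathcal D)}{I(U,W)} .$$

We allow the code to depend on $W$, which only strengthens the converses. By (2) and Fano's inequality, $\beta_{\rm lin}\le\beta_{\rm cos}\le1$. We want to compute $C_{\rm lin}(W,\mathcal H)$, and to decide whether any finite family has payoff 1.

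### B. Syndrome decoders

Let $Z=XY$ be the error pattern. A *syndrome decoder* for $\mathcal C=a\mathcal L$ is given by a set $\Omega$ of leaders, with at most one in each coset of $\mathcal L$. It returns the codeword $x$ with $xy\in\Omega$, if there is one. It is therefore correct exactly when $Z\in\Omega$. Let $C_{\rm syn}(W)$ be the capacity of coset codes with the best syndrome decoders.

The decoder $\mathcal H$ is of this kind. It is correct exactly when $Z$ is the unique maximizer of $|\sum_i z_i|$ in its coset. Hence

$$C_{\rm lin}(W,\mathcal H)\le C_{\rm cos}(W,\mathcal H)\le C_{\rm syn}(W)\le I(U,W). \tag{4}$$

Negating the output replaces $(\lambda,\tau)$ by $(-\lambda,-\tau)$ and changes none of these quantities. We may therefore take $\lambda>0$ in the proofs.

## IV. Results

### A. A code as its own interferer

The error pattern $Z$ is the output, on input $X$, of the channel

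$$W^\dagger(z|x)=\tfrac12\bigl(1+z(\tau x+\lambda)\bigr),$$

in which $\lambda$ and $\tau$ have changed places. Let $X'$ be a second uniform codeword, independent of $(X,Y)$, and put

$$\tilde Y=X'Z .$$

This is the output of an interference channel with intended input $X'$ and interfering input $X$.

**Lemma 4.** *If a syndrome decoder has error probability $\epsilon$, then both $I(X;Y)$ and $I(X';\tilde Y)$ are at least $(1-\epsilon)\ln|\mathcal C|-\ln2$.*

*Proof.* When $Z\in\Omega$, the decoder recovers $X$ from $Y$, and it also recovers $X'$ from $\tilde Y$. Apply Fano's inequality. ∎

Deleting the constant coordinates of $\mathcal C$ changes neither mutual information and does not increase $n$. When bounding these two quantities, we may thus assume that all coordinates are uniform.

If $Z$ were i.i.d., Lemma 4 would bound the rate by $\phi(\lambda)$. In fact $Z$ inherits correlations from the code, and these lower its entropy. The converses must show that the code cannot profit from them.

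**Lemma 5.** *If $r=|\tau/\lambda|\le1$, then $W^\dagger$ is a degraded version of $W$. If in addition all coordinates are uniform, then $\Delta(W^\dagger)\le r\Delta(W)$. If $r\ge1$, then $W$ is a degraded version of $W^\dagger$.*

*Proof.* Suppose $r\le1$. With probability $r$, let $\hat Z_i=\operatorname{sgn}(\lambda\tau)Y_i$. Otherwise let $\hat Z_i$ be an independent sign of mean $\lambda(1+r)$, which lies in $[-1,1]$. Then $\mathbb E[\hat Z_i|X_i=x]=\tau x+\lambda$, as required.

Data processing, followed by convexity of mutual information in the channel, gives

$$I(\hat Z_i;\hat Z^{i-1})\le I(\hat Z_i;Y^{i-1})\le r\,I(Y_i;Y^{i-1}).$$

Summing over $i$ and using (3) proves the inequality. For the last claim, exchange $\lambda$ and $\tau$. ∎

### B. Weakly asymmetric channels

We shall reveal to the receiver of $\tilde Y$ one extra sign $G_i$ per coordinate. Its joint law with $Z_i$ is built from

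$$q_{\lambda,\sigma}(z,g)=\tfrac14\Bigl[(1+\lambda z)\bigl(1+\tfrac34g\bigr)+\sigma\bigl(z-\tfrac34g\bigr)\Bigr],\qquad z,g\in\{\pm1\}.$$

**Lemma 6.** *If $|\tau|\le\min\{\lambda/3,\,1-\lambda\}$, then $\widetilde W(z,g|x)=q_{\lambda,\tau x}(z,g)$ is a channel, and $\widetilde W\preceq\mathsf B_{3\lambda/4}$.*

*Proof.* The function $q_{\lambda,\sigma}$ sums to one and is affine in $(\lambda,\sigma)$. The parameter region has vertices $(0,0)$, $(1,0)$ and $(\frac34,\pm\frac14)$. Nonnegativity is clear at the first two. Listing $(z,g)$ in the order $++,\,+-,\,-+,\,--$, we have

$$64\,q_{3/4,\sigma}=(49+4\sigma,\ 7+28\sigma,\ 7-28\sigma,\ 1-4\sigma), \tag{5}$$

which covers the other two. Thus $\widetilde W$ is a channel.

An input of mean $t$ produces the output law $q_{\lambda,t\tau}$. We must therefore show that

$$D(q_{\lambda,t\tau}\|q_{\lambda,0})\le\phi(3\lambda t/4)\qquad\text{for }|t|\le1. \tag{6}$$

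*Case $\lambda\le3/4$.* Since $|\tau|\le\lambda/3$, it suffices to prove

$$D(q_{\lambda,\sigma}\|q_{\lambda,0})\le\phi(9\sigma/4) \tag{7}$$

on the triangle $3|\sigma|\le\lambda\le3/4$. By Taylor's formula, the left side equals $\sigma^2J(\lambda,\sigma)$, where

$$J(\lambda,\sigma)=\int_0^1(1-u)\sum_{z,g}\frac{(z-\frac34g)^2}{16\,q_{\lambda,u\sigma}(z,g)}\,du .$$

The denominators are affine and are positive for $u<1$, so $J$ is jointly convex. Direct evaluation, using (5), gives

$$
\begin{aligned}
J(0,0)&=\tfrac{25}{14}<2, & J(\tfrac34,-\tfrac14)&=12\ln\tfrac{48}{49}+4\ln2<2.526,\\
J(\tfrac34,0)&=\tfrac{92}{49}<2, & J(\tfrac34,\tfrac14)&=\tfrac{25}2\ln\tfrac{50}{49}+\tfrac72\ln2<2.679 .
\end{aligned}
$$

Inequality (7) is trivial for $\sigma=0$, so put $s=4\sigma\neq0$. The first three terms of the series for $\phi$ give

$$\phi(9\sigma/4)/\sigma^2\ge2.531+0.133s^2+0.016s^4 . \tag{8}$$

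If $s<0$, convexity gives $J<2.526$, and (7) follows.

If $s>0$, then $(\lambda,\sigma)=s(\frac34,\frac14)+(1-s)(\lambda_1,0)$ for some $\lambda_1\in[0,\frac34]$. Hence $J\le2.679-0.679(1-s)$. The right side of (8) lies above its tangent at $s=1$, which is $2.680-0.330(1-s)$. Again (7) follows.

*Case $\lambda>3/4$.* Write $(\lambda,\tau)=w(\frac34,\tau_1)+(1-w)(1,0)$, with $w=4(1-\lambda)$ and $|\tau_1|\le\frac14$. Convexity of divergence and the first case give

$$D(q_{\lambda,t\tau}\|q_{\lambda,0})\le w\,D(q_{3/4,t\tau_1}\|q_{3/4,0})\le\phi(9t/16)\le\phi(3\lambda t/4).$$

This proves (6). ∎

**Proposition 1.** *If $|\tau|\le|\lambda|/3$, then*

$$C_{\rm lin}(W,\mathcal H)=C_{\rm cos}(W,\mathcal H)=C_{\rm syn}(W)=\phi(\lambda).$$

*Moreover, every coset code of length $n$ with a syndrome decoder of error probability $\epsilon$ satisfies $(1-\epsilon)\ln|\mathcal C|\le n\phi(\lambda)+\ln2$.*

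In this region, only the average crossover probability matters, however the code and its leaders are designed. The region contains every channel with $p_0,p_1\le1/4$.

*Proof.* By Lemmas 3 and 4 and by (4), it suffices to show $I(X';\tilde Y)\le n\phi(\lambda)$. Assume that all coordinates are uniform.

The $z$-marginal of $\widetilde W$ is $W^\dagger$. We may therefore generate $(Z,G)$ by passing $X$ through $\widetilde W$, independently of $X'$. The definition of $q$ gives two properties:

1. For each $i$, the variables $Z_i$ and $G_i$ are independent, because $q_{\lambda,0}$ is a product law.
2. The product $Z_iG_i$ has mean $3\lambda/4$ given either value of $X_i$. Hence the vector $ZG$ is i.i.d., and $\tilde YG=X'ZG$ is the output of $\mathsf B_{3\lambda/4}$ on $X'$.

By the first property and (3),

$$H(\tilde Y,G|X')=H(Z,G)=nH(Z_1)+nH(G_1)-\Delta(\widetilde W).$$

Each $\tilde Y_i$ is uniform and independent of $G_i$. Data processing under the map $(\tilde y,g)\mapsto\tilde yg$, together with the second property, gives

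$$
\begin{aligned}
H(\tilde Y,G)&=n\ln2+nH(G_1)-D\bigl(P_{\tilde Y,G}\,\big\|\,(U\times P_{G_1})^n\bigr)\\
&\le n\ln2+nH(G_1)-\Delta(\mathsf B_{3\lambda/4}).
\end{aligned}
$$

Since $\ln2-H(Z_1)=\phi(\lambda)$, subtracting yields

$$I(X';\tilde Y)\le I(X';\tilde Y,G)\le n\phi(\lambda)+\Delta(\widetilde W)-\Delta(\mathsf B_{3\lambda/4}).$$

The last difference is at most zero by Lemmas 1 and 6. ∎

### C. More asymmetric channels

**Proposition 2.** *If $0<|\tau|<|\lambda|$, then*

$$\phi(\lambda)\le C_{\rm lin}(W,\mathcal H)\le C_{\rm syn}(W)\le\frac{|\lambda|\,\phi(\lambda)+|\tau|\,I(U,W)}{|\lambda|+|\tau|}<I(U,W).$$

*Proof.* The lower bound is Lemma 3. For the upper bound, assume that all coordinates are uniform and put $r=|\tau/\lambda|$. By (3) and Lemma 5,

$$
\begin{aligned}
I(X';\tilde Y)\le n\ln2-H(Z)&=n\phi(\lambda)+\Delta(W^\dagger)\\
&\le n\phi(\lambda)+r\bigl(nI(U,W)-I(X;Y)\bigr).
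\end{aligned}
$$

By Lemma 4, every achievable rate $R$ satisfies $(1+r)R\le\phi(\lambda)+rI(U,W)$. The strict inequality follows from (1). ∎

**Proposition 3.** *If $|\tau|\ge|\lambda|$, then*

$$C_{\rm lin}(W,\mathcal H)=0,\qquad C_{\rm syn}(W)=\min\{I(U,W),\,\Gamma/2\}.$$

The first equality holds because the zero word competes too well. The second is the analogue of strong interference [17]: a syndrome decoder tuned to the channel can decode the interferer as well.

*Proof.* Let $x\ne\mathbf 1$ be sent from a linear code, and put $S_\pm=\sum_{i:\,x_i=\pm1}Y_i$. The scores of $x$ and $\mathbf 1$ are $|S_+-S_-|$ and $|S_++S_-|$. Correct decoding therefore requires $S_+S_-<0$.

The two sums are independent. Their terms are i.i.d. signs with means $\tau+\lambda$ and $\tau-\lambda$, and the product of these means is nonnegative. Thus $\mathbb E\operatorname{sgn}(S_+)\,\mathbb E\operatorname{sgn}(S_-)\ge0$, so $\Pr(S_+S_-<0)\le\frac12$. Every nonzero word has error probability at least $\frac12$, which proves the first equality.

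For the converse part of the second, assume that all coordinates are uniform. Then $H(Z|X)=n(\ln2-\Gamma)$, and $I(X;Z)\ge I(X;Y)$ by Lemma 5. Hence

$$I(X';\tilde Y)\le n\ln2-H(Z)=n\Gamma-I(X;Z)\le n\Gamma-I(X;Y).$$

Lemma 4 gives $R\le\Gamma/2$, and (4) gives $R\le I(U,W)$.

For achievability, let $\mathcal L$ be the kernel of a uniformly random binary matrix with $m=\lfloor n(1-R/\ln2)\rfloor$ rows, and let $\mathcal C$ be a uniformly random coset. Then $(X,Z)$ is i.i.d. across coordinates and independent of $\mathcal L$. Call $z$ a *candidate* if it is jointly typical with some codeword, for the uniform input and the channel $W^\dagger$. Let $\Omega$ consist of the candidates that are alone in their coset.

If $(X,Z)$ is typical, an error requires a typical pair $(x',z')$ with $z'\ne Z$ and with $x'X,\,z'Z\in\mathcal L$. Up to factors $e^{n\delta}$, with $\delta$ arbitrarily small, the possibilities are as follows.

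| Case | Number of typical pairs | Probability for each pair |
|---|---|---|
| $x'=X$ | $2^ne^{-n\Gamma}$ | $2^{-m}$ |
| $x'z'=Y$ | $2^ne^{-nI(U,W)}$ | $2^{-m}$ |
| otherwise | $4^ne^{-n\Gamma}$ | $4^{-m}$ |

In the last case, $x'X$ and $z'Z$ are distinct nonzero words and hence linearly independent. The union bound tends to zero when $R<\min\{I(U,W),\Gamma/2\}$. ∎

### D. The payoff of the two metrics

**Corollary 1.** *On a BMC of positive capacity, linear codes achieve $I(U,W)$ under $\mathcal H$ if and only if the channel is a BSC.*

*Proof.* Combine Propositions 1, 2 and 3. ∎

The regions of Propositions 1 and 3 occupy one quarter and one half of the square of pairs $(p_0,p_1)$. Thus $C_{\rm lin}(W,\mathcal H)$ and $C_{\rm syn}(W)$ are both determined on three quarters of it.

**Corollary 2.** *We have $\beta_{\rm lin}(\mathcal H)=0$ and $\frac12\le\beta_{\rm cos}(\mathcal H)<0.832$.*

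*Proof.* The first claim follows from Proposition 3. For the upper bound, apply Proposition 1 at $(\lambda,\tau)=(\frac34,\frac14)$, where $\phi(\lambda)<0.3164$ and $I(U,W)>0.3803$.

For the lower bound, apply Lemma 3 to the Manchester code $\mathcal A=\{(1,-1),(-1,1)\}$. The channel from $\xi$ to $\eta$ is a BSC with erasures, where an erasure means $\eta_1=\eta_2$. With $p=\Pr(\eta_1\ne\eta_2)$, we get $R_\pm(s)=s\lambda-\frac p2\ln\cosh2s$. Its supremum is

$$\tfrac p2\,\phi(\lambda/p)=\tfrac12I(\xi;\eta)\ge\tfrac12I(U,W).\qquad∎$$

The formula of Proposition 1 does not extend to the whole region $|\tau|<|\lambda|$.

**Proposition 4.** *If $\lambda>0$ and $-\lambda<\tau\le-2^{-1/3}\lambda$, then $C_{\rm lin}(W,\mathcal H)>\phi(\lambda)$.*

*Proof.* Apply Lemma 3 with $\mathcal A=\{x\in\{\pm1\}^3:x_1x_2x_3=1\}$ and $\tanh s=\lambda$. Put $v=\lambda^3$. Then

$$\mathbb E\bigl[e^{\pm s\langle\xi',\eta\rangle}\big|\eta\bigr]=(1\pm v\,\eta_1\eta_2\eta_3)\cosh^3s,\qquad \mathbb E[\eta_1\eta_2\eta_3]=\lambda^3+\tau^3\in(0,v/2].$$

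Therefore $R_\pm(s)\ge\phi(\lambda)-\frac16\bigl[\ln(1-v^2)+v\operatorname{artanh}v\bigr]$. The bracket equals $\sum_{j\ge1}\bigl(\frac1{2j-1}-\frac1j\bigr)v^{2j}$, which is negative. ∎

### E. Arbitrary generalized linear decoders

One might try to remove the loss by adding metrics that depend on the weight of the codeword. Each such metric, however, falls short on channels close enough to a BSC.

**Proposition 5.** *For every finite family $\mathcal D$, there is $\tau_0>0$ such that $C_{\rm cos}(W,\mathcal D)<I(U,W)$ whenever $\lambda=\frac12$ and $0<|\tau|<\tau_0$.*

*Proof.* Let $\lambda=\frac12$ and $0<|\tau|<\frac12$. Suppose that $C_{\rm cos}(W,\mathcal D)=I(U,W)$. Then there are codes $\mathcal C=a\mathcal L$ with rate tending to $I(U,W)$ and with vanishing error probability.

By Fano's inequality and (2), only $o(n)$ coordinates are constant. Each contributes at most $\ln2$ to $\Delta(W)$. Applying (3) to the remaining coordinates gives $\Delta(W)=o(n)$. By Lemma 1,

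$$\Delta(T)=o(n)\quad\text{for every }T\preceq W. \tag{9}$$

In particular, (9) applies to $W^\dagger$, by Lemma 5.

Whenever the decoder is correct, the metric that gives $X$ its highest score also decodes correctly on its own. To obtain a contradiction, it suffices to show that each single metric succeeds with vanishing probability, provided $|\tau|$ is below a threshold depending only on that metric. Dropping a term that depends only on $y$, write the metric as

$$d(x,y)=x(\alpha y+\gamma).$$

*Case $\gamma=0$.* Success is an event $Z\in\Omega$ with $|\Omega|\le2^n/|\mathcal C|=e^{n(\ln2-I(U,W)+o(1))}$. The entropy of $UW^\dagger$ is $\ln2-\phi(\lambda)$, which exceeds $\ln2-I(U,W)$ by (1). Hence $\Omega$ has exponentially small probability under $(UW^\dagger)^n$. By (9) and Lemma 2, $\Pr(Z\in\Omega)\to0$.

*Case $\gamma\ne0$.* Let a bar denote the average over coordinates. By (9) and Lemma 2, $\bar Z\to\frac12$ and $\bar Y\to\tau$ in probability. The channel law gives $\bar Y-\tau-\frac12\bar X\to0$, so $\bar X\to0$. The normalized score $\alpha\bar Z+\gamma\bar X$ of the transmitted word thus tends to $\alpha/2$.

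The best normalized score is $M(Y)$, where

$$M(y)=\tfrac1n\max_{x\in\mathcal C}\langle x,\alpha y+\gamma\mathbf 1\rangle .$$

By Lemma 2 and a coordinatewise coupling of $UW$ with $U$,

$$M(Y)\ge\mathbb E_{U^n}M-|\alpha\tau|-o(1)\quad\text{in probability}. \tag{10}$$

We bound $\mathbb E_{U^n}M$ from below in two steps. Put $\nu=1/(2+2|\tau|)\in[\frac13,\frac12]$. Replacing the output $y$ by a random sign of mean $(y-\tau)/(1+|\tau|)$ degrades $W$ to $\mathsf B_\nu$. Hence (9) applies to every $T\preceq\mathsf B_\nu$.

*Step 1: replacing the weight term by independent signs.* Let $S$ be uniform on $\{\pm1\}^n$ and independent of everything else. Since $\mathcal C=X\mathcal L$,

$$\mathbb E_{U^n}M=\mathbb E\,M(XS)=\tfrac1n\,\mathbb E\max_{c\in\mathcal L}\langle c,\alpha S+\gamma X\rangle . \tag{11}$$

Put $\kappa=\frac18$, and let $B,B'$ be outputs of two independent copies of $\mathsf B_\kappa$ on $X$. Call this two-output channel $T$. For an input law $P$ of mean $t$,

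$$D(PT\|UT)=\tfrac{1+\kappa^2}2\,\phi\Bigl(\tfrac{2\kappa t}{1+\kappa^2}\Bigr)\le\phi(\nu t),$$

so $\Delta(T)=o(n)$. The chain rule and Pinsker's inequality, applied to the law of $B_i'$ given $B$, give

$$\Delta(T)\ge\tfrac{\kappa^2}2\sum_i\mathbb E\bigl(\mathbb E[X_i|B]-\kappa B_i\bigr)^2 .$$

Consequently $\mathbb E\,\|\mathbb E[X|B]-\kappa B\|_1=o(n)$. Define

$$F(s,b)=\tfrac1n\max_{c\in\mathcal L}\langle c,\alpha s+\gamma\kappa b\rangle ,$$

and let $m_n$ be its mean when $s$ and $b$ are independent and uniform. Apply Jensen's inequality to (11), conditionally on $(S,B)$. Since $\Delta(\mathsf B_\kappa)=o(n)$, Lemma 2 then gives

$$\mathbb E_{U^n}M\ge\mathbb EF(S,B)-o(1)=m_n-o(1). \tag{12}$$

*Step 2: planting a word correlated with both arguments.* Choose $\theta$ with $0<|\theta|\le\frac15$ and $\gamma\theta>0$. Choose $\rho$ with $\rho^2=\nu^2-2\theta^2$ and $\alpha\rho\ge0$. Consider the single-letter channel

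$$T^*(s,b|x)=\tfrac14\bigl(1+x(\rho s+\theta b)\bigr),$$

for which $UT^*$ is uniform. Since $\phi''\le2$ on $[-0.7,0.7]$, an input law $P$ of mean $t$ satisfies

$$D(PT^*\|UT^*)=\tfrac12\bigl[\phi(t\rho+t\theta)+\phi(t\rho-t\theta)\bigr]\le\phi(t\rho)+t^2\theta^2\le\phi(t\nu).$$

The last inequality follows from the series for $\phi$. Hence $\Delta(T^*)=o(n)$.

Multiplying the input and both outputs by $a$ shows that this divergence is unchanged when the input $c$ is uniform on $\mathcal L$ instead of $\mathcal C$. For that input, $F$ is at least the score of $c$ itself, whose mean is $\alpha\rho+\gamma\kappa\theta$. Lemma 2 gives $m_n\ge\alpha\rho+\gamma\kappa\theta-o(1)$. Together with (10) and (12), this yields

$$M(Y)\ge|\alpha|\sqrt{\nu^2-2\theta^2}+\tfrac18|\gamma\theta|-|\alpha\tau|-o(1)\quad\text{in probability}.$$

At $\tau=0$, the constant on the right is $|\alpha|/2+|\gamma\theta|/8-O(\theta^2)$. Fix $\theta$ so that it exceeds $|\alpha|/2$. By continuity, it still does so for all sufficiently small $|\tau|$. For these $\tau$, the transmitted word loses with probability tending to one.

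Taking the least of the finitely many thresholds gives $\tau_0$. ∎

**Corollary 3.** *For every finite family $\mathcal D$ of real-valued metrics, $\beta_{\rm lin}(\mathcal D)\le\beta_{\rm cos}(\mathcal D)<1$.*

## V. Discussion

The theorem of [1] depends on the code being nonlinear. With linear codes, its two metrics achieve $I(U,W)>0$ only on BSCs. On weakly asymmetric channels they achieve exactly the capacity of the averaged BSC, and neither a shift of the code nor better coset leaders improves on it. No finite family of metrics restores payoff 1. These statements assume that the whole code is used and, in the last case, that the metrics are fixed in advance and are the same at every position. They do not cover a receiver that estimates the channel and then computes a matched metric.

Two questions remain open. The first is the value of $C_{\rm lin}(W,\mathcal H)$ for $\frac13<|\tau/\lambda|<1$. Proposition 2 bounds it, and Proposition 4 shows that the constant $\frac13$ in Proposition 1 cannot be raised to $2^{-1/3}$. The second is the best payoff for a given number of metrics. Corollary 3 treats each family separately and gives no bound that is uniform over families of a given size.

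## References

[1] E. Abbe and R. Pulikkoonattu, "Universal a posteriori metrics game," arXiv:1004.4815, 2010.

[2] E. Abbe and L. Zheng, "Linear universal decoding for compound channels: a local to global geometric approach," arXiv:0809.5217, 2008.

[3] P. Elias, "Coding for two noisy channels," in *Proc. 3rd London Symp. Information Theory*, 1955.

[4] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[5] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch and A. Martinez, "Information-theoretic foundations of mismatched decoding," arXiv:2003.11694, 2020.

[6] N. Merhav and G. Böcherer, "Codebook mismatch can be fully compensated by mismatched decoding," arXiv:2206.10123, 2022.

[7] E. Asadi Kangarshahi and A. Guillén i Fàbregas, "A single-letter upper bound to the mismatch capacity," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[8] R. Ahlswede and J. Gemma, "Bounds on algebraic code capacities for noisy channels, I and II," *Information and Control*, vol. 19, 1971.

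[9] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: sum capacity in the low interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[10] X. Shang, G. Kramer and B. Chen, "A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[11] A. S. Motahari and A. K. Khandani, "Capacity bounds for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[12] S. Liu, C. Nair and L. Xia, "Interference channels with very weak interference," in *Proc. IEEE Int. Symp. Information Theory*, 2014.

[13] C. Nair, "Capacity regions of two new classes of two-receiver broadcast channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[14] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

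[15] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.

[17] M. H. M. Costa and A. El Gamal, "The capacity region of the discrete memoryless interference channel with strong interference," *IEEE Trans. Inf. Theory*, vol. 33, 1987.
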